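# THE COMPLEXITY OF REPLACING THE CONSTRAINTS OF A COVERING PROBLEM BY TWO INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constraints of a covering problem are

$$\sum_{j=1}^n a_{ij}P_j\ge 1,\qquad i=1,\dots,m, \tag{I}$$

with $a_{ij},P_j\in\{0,1\}$. Breuer asked for a smallest system of linear inequalities, in the same variables, having the same (0,1) solutions as (I). When one inequality is enough, it is known that it can be found in polynomial time.

We show that the problem is intractable, even approximately, when two are enough. There is a constant $c>0$ such that it is NP-hard to distinguish systems (I) that can be replaced by two inequalities from systems that require more than $(m+n)^c$. The number of 1's in a row is unbounded in this result. We also show that deciding whether two inequalities suffice is NP-hard when every row has at most four 1's.

## THE REPLACEMENT PROBLEM

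Let $A$ be an $m\times n$ (0,1) matrix, and let $\mathcal A=\{P\in\{0,1\}^n: AP\ge \mathbf 1\}$. Following Breuer [1], we call $A$ *reduced* if each row has at least two 1's and no row dominates another. A *proper replacement* is a system of fewer than $m$ linear inequalities whose set of (0,1) solutions is $\mathcal A$.

Let $\tau(A)$ be the least number of inequalities in any system with solution set $\mathcal A$. This is the *threshold number* of the associated positive Boolean function [2, 3], and the *dimension* of the associated simple game.

Breuer gave two procedures for constructing proper replacements, neither of which is guaranteed to be optimal. He noted that $\tau(A)$ can be computed by an integer program much larger than the original problem. Later work established the following.

1. Whether $\tau(A)=1$ can be decided in polynomial time (Peled and Simeone [4]).
2. For each fixed $k\ge3$, deciding whether $\tau(A)\le k$ is NP-hard, even with two 1's in each row (Yannakakis [5]).
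3. With two 1's in each row, whether $\tau(A)\le2$ can be decided in polynomial time (Raschle and Simon [6]).
4. Approximating $\tau(A)$ within a factor $n^{1-\varepsilon}$ is hard under randomized reductions, on instances whose optimum grows with $n$ (Chalermsook, Laekhanukit and Nanongkai [7]).

To our knowledge, the case of two inequalities was unsettled for general matrices. These results also leave open whether a system with a very small replacement can at least be given a fairly small one efficiently. We settle both questions.

**Theorem 1:** There is a constant $c>0$ for which it is NP-hard, under deterministic polynomial-time reductions, to distinguish reduced $m\times n$ matrices with

$$\tau(A)\le 2$$

from those with

$$\tau(A)>(m+n)^c .$$

This remains true when the input includes the list of all minimal solutions.

**Corollary 1:** Unless P = NP, no polynomial-time procedure replaces every system (I) having $\tau(A)\le2$ by at most $(m+n)^c$ inequalities.

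**Theorem 2:** It is NP-hard to decide whether $\tau(A)\le2$ for reduced matrices with three or four 1's in each row.

Two related problems were already known to be hard. Deineko and Woeginger [8] treat inputs that are themselves weighted inequalities. There even replacement by one inequality is hard. Blum and Rivest [9] treat the separation of two given lists of points by two inequalities, and their result has been extended to rule out any constant number [10, 11]. In that problem the unlisted points may fall on either side. A covering matrix, by contrast, decides all $2^n$ points. Our reduction must therefore write down the exact solution set of two inequalities that it cannot find.

Section A gives a method for doing this, and Section B uses it to prove Theorem 2. Section C translates monotone circuits into covering systems. Section D constructs the circuits that we need, and Section E completes the proof of Theorem 1.

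## A. SYSTEMS BUILT ON A HYPERPLANE

We take both inequalities to be small perturbations of one known inequality. The perturbations then matter only on its bounding hyperplane.

**Definitions:**

1. An affine function $w$ *cuts* a point $P$ if $w(P)<0$. For disjoint sets $X^+,X^-\subseteq\{0,1\}^n$, let $\sigma(X^+,X^-)$ be the least number of affine functions that cut no point of $X^+$ and together cut every point of $X^-$.
2. A *prefix* is an assignment to an initial segment of the variables. Its *subcube* is the set of (0,1) vectors that extend it.
3. An affine function is *gapless* if it has constant sign on every such subcube on which it has no zero.

**Theorem 3:** Let $\Lambda$ be an affine function with integer coefficients, in which every variable has a positive coefficient. Partition $X=\{P\in\{0,1\}^n:\Lambda(P)=0\}$ into $X^+$ and $X^-\ne\emptyset$, and put

$$\mathcal A=\{P\in\{0,1\}^n:\Lambda(P)>0\}\cup X^+ .$$

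a) $\mathcal A$ is the solution set of a covering system $A$, and $\tau(A)=\sigma(X^+,X^-)$.

b) If $\Lambda$ is gapless, then such a system, and all its minimal solutions, can be computed in polynomial time from $\Lambda$ and the lists $X^+,X^-$.

**Proof:** a) Changing a 0 to a 1 in a point of $\mathcal A$ makes $\Lambda$ positive. So $\mathcal A$ is closed upwards, and it is the solution set of a covering system.

Any system defining $\mathcal A$ separates $X^+$ from $X^-$, so $\tau\ge\sigma$. Conversely, let $w_1,\dots,w_\sigma$ separate them, and let $M$ exceed every $|w_i(P)|$ on the cube. The inequalities $M\Lambda+w_i\ge0$ define $\mathcal A$.

b) Consider the prefixes that no point of $X$ extends and that are minimal with this property. There are at most $n|X|$ of them, and they can be read off from $X$. Their subcubes, together with the single points of $X$, partition the cube. Since $\Lambda$ is gapless, each part lies inside $\mathcal A$ or outside it, and testing one point decides which.

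For each part outside $\mathcal A$, write a row with 1's at the variables that the part fixes to 0. Every point of the part violates this row. Any point violating the row lies below the top vertex of the part, and hence outside $\mathcal A$. These rows therefore define $\mathcal A$.

Every minimal solution is the bottom vertex of a part, so the minimal solutions can also be listed. ∎

**Example:** Take $\Lambda=P_1+P_2+P_3+P_4-2$ and $X^-=\{1100,0011\}$. The resulting system is $P_1+P_2\ge1$, $P_3+P_4\ge1$. This is the smallest pair of constraints with no proper replacement in [1, Theorem 4].

## B. ROWS WITH AT MOST FOUR 1's

**Proof of Theorem 2:** We reduce from the NP-complete problem of coloring the vertices of a 3-uniform hypergraph with two colors so that no edge is monochromatic. Write each edge as $e=(v_1,v_2,v_3)$, with indices taken modulo 3. Introduce

- two variables $v^0,v^1$ for each vertex $v$;
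- three variables $e^1,e^2,e^3$ for each edge $e$;
- a *connector* variable $[e,i]$ for each edge $e$ and each $i$.

Give the vertices and edges distinct powers of 10, denoted by $\omega_v$ and $\omega_e$. Set

$$\omega(v^\beta)=\omega_v,\qquad \omega(e^k)=\omega_e,\qquad \omega([e,i])=-\omega_e-\omega_{v_i}.$$

Describe a point by the set $Z$ of variables equal to 0. With $W=5\max|\omega|$, let

$$\Lambda=3W-\sum_{z\in Z}(W+\omega(z)).$$

Every variable has a positive coefficient in $\Lambda$. Also, $\Lambda>0$ when $|Z|\le2$, and $\Lambda<0$ when $|Z|\ge4$.

Three values of $\omega$ sum to zero only if the coefficient of each power of 10 vanishes. This requires exactly one connector. Hence $X$ consists of six points for each connector, namely

$$Z=\{[e,i],\,v_i^\beta,\,e^k\}.$$

For a fixed connector, denote this point by $(\beta,k)$. Put $(0,i+1)$ and $(1,i)$ in $X^+$, and the other four in $X^-$.

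The rows of the reduced system in Theorem 3a are the minimal sets $Z$ that are not solutions. They have three or four elements and can be listed directly.

Write an affine function as a constant minus $\sum_{z\in Z}y(z)$. It cuts the point $(\beta,k)$ of $[e,i]$ exactly when $y(v_i^\beta)+y(e^k)$ exceeds a threshold. Through $y([e,i])$, this threshold can be chosen separately for each connector.

Suppose that two functions $w,w'$ separate $X^+$ from $X^-$. Comparison with the two points of $X^+$ shows that a function cutting $(0,i)$ has

$$y(v_i^0)>y(v_i^1),\qquad y(e^i)>y(e^{i+1}). \tag{1}$$

A function cutting $(1,i+1)$ satisfies both reverse inequalities. Neither function can cut both points, so $w$ cuts exactly one of them. Color $v$ according to whether $y(v^0)>y(v^1)$ in $w$. A monochromatic edge would give a cycle of strict inequalities among $y(e^1),y(e^2),y(e^3)$. The coloring is therefore proper.

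Conversely, let $\kappa$ be a proper coloring with colors 0 and 1. Set $y(v^{\kappa(v)})=3$ and $y(v^{1-\kappa(v)})=0$. Since $e$ is not monochromatic, the values $0,2,4$ can be assigned to $e^1,e^2,e^3$ so that $y(e^i)>y(e^{i+1})$ exactly when $\kappa(v_i)=0$.

At each connector the six sums are $0,2,3,4,5,7$. The two points of $X^+$ have sums $\{2,3\}$, $\{3,4\}$ or $\{4,5\}$. One function, using $y$, cuts all points with larger sums. A second, using $-y$, cuts all points with smaller sums. Theorem 3a completes the proof. ∎

## C. COVERING SYSTEMS FROM MONOTONE CIRCUITS

**Definitions:**

1. A *monotone circuit* consists of inputs and of AND and OR gates, each gate having two distinct predecessors. It *accepts* a set $S$ of inputs if its output is true when exactly the inputs in $S$ are true. Otherwise it *rejects* $S$.
2. A set of vertices of a tournament is *strong* if it has at least two elements and induces a strongly connected subtournament.

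**Theorem 4:** Let $C$ be a monotone circuit whose inputs are the vertices of a tournament $J$, where $p=|J|\ge3$. In polynomial time one can construct a reduced matrix $A$, and list its minimal solutions, so that the following hold.

a) If $J$ is the union of two rejected sets, then $\tau(A)\le2$.

b) $J$ is the union of $\tau(A)$ sets, none of which contains an accepted strong set.

**Proof:** There will be one point of $X^-$ for each input. The points of $X^+$ will force the coefficients of a separating function to increase along the wires of the circuit.

*Nodes and states.* Take one *node* for each gate, and two auxiliary nodes $g',g''$ for each AND gate $g$. For each input $i$, take nodes $(i,t)$, $0\le t<p$, and identify the input with $(i,p-1)$. Let $g^*$ be the output node.

Each node $g$ has two *states* $g_0,g_1$. Let $\Sigma$ be the set of states, and let $s=|\Sigma|$. For $j\in J$, define $\Gamma_j(g)\subseteq\Sigma$ by the following table, where $f,h$ are the predecessors of the gate concerned.

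| Node | $\Gamma_j$ |
|---|---|
| OR gate $g$ | $\{f_0,f_1,h_0,h_1\}$ |
| AND gate $g$ | $\{g'_0,g'_1,g''_0,g''_1\}$ |
| $g'$ | $\{f_0,h_0\}$ |
| $g''$ | $\{f_1,h_1\}$ |
| $(i,t)$ with $i=j$ | both states of $g^*$ |
| $(i,t)$ with $i\ne j$, $t\ge1$ | both states of $(i,t-1)$ |
| $(i,0)$ with $i\ne j$ | $\emptyset$ |

For a state $a$ of $g$, write $\Gamma_j(a)=\Gamma_j(g)$.

*The equations.* Introduce (0,1) variables $\ell_j,r_j,x_{ja}$ for $j\in J$ and $a\in\Sigma$, subject to

$$\sum_j\ell_j=1,\qquad \sum_jr_j=1,\qquad \sum_a x_{ja}=(s-2)\ell_j+2r_j\quad(j\in J). \tag{2}$$

Call the variables $x_{ja}$, $a\in\Sigma$, *block* $j$. The solutions of (2) are of two kinds.

- The point $V_j$ has $\ell_j=r_j=1$, and all variables of block $j$ equal 1.
- For $j\ne k$ and two-element sets $D,D'\subseteq\Sigma$, the point $V(j,k,D,D')$ has $\ell_j=r_k=1$. Block $j$ is 0 exactly on $D$, and block $k$ is 1 exactly on $D'$.

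All other variables are 0. Call $V(j,k,D,D')$ a *move* if $j\to k$ is an arc and $D'\subseteq\Gamma_j(a)$ for both $a\in D$.

We next add variables that mark the points of the second kind that are not moves. The affine function $\bar x_{ja}=\ell_j+r_j-x_{ja}$ takes only the values 0 and 1 on solutions of (2). For each arc $j\to k$, declare the following pairs of functions *forbidden*:

$$(\ell_k,r_j),\qquad\text{and}\qquad(\bar x_{ja},x_{ka'})\ \text{ whenever } a'\notin\Gamma_j(a).$$

Both members of such a pair can equal 1 only at a point $V(j,k,\cdot,\cdot)$ or $V(k,j,\cdot,\cdot)$. The first pair equals $(1,1)$ exactly at the points $V(k,j,\cdot,\cdot)$. At $V(j,k,D,D')$, the second equals $(1,1)$ exactly when $a\in D$ and $a'\in D'$. Thus the solutions at which no forbidden pair equals $(1,1)$ are precisely the $V_j$ and the moves.

For each forbidden pair $e=(\alpha,\beta)$, add two (0,1) variables and the equation

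$$2u_e+u'_e=\alpha+\beta. \tag{3}$$

Each solution of (2) extends uniquely to a solution of (2) and (3), and we keep its name. Let $X$ be the set of these solutions. Put $X^-=\{V_j:j\in J\}$ and $X^+=X\setminus X^-$. Then $|X|\le p^2s^4$.

*The matrix.* We combine the equations with rapidly decreasing multipliers, a classical device [12]. Write them, in the order given, as $E_1=0,\dots,E_K=0$, where $E_i$ is the left side minus the right side.

Each equation introduces a new group of variables, with positive coefficients. Order the variables by these groups, with $u_e$ before $u'_e$. Let $M-1$ be an integer bounding the absolute values of all coefficients of the $E_i$ and of all their values on the cube. Put

$$\Lambda=\sum_i M^{K-i}E_i.$$

Every variable has a positive coefficient in $\Lambda$, and the sign of $\Lambda$ is that of the first nonzero $E_i$. In particular, its set of zeros is $X$.

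To see that $\Lambda$ is gapless, take a prefix whose subcube misses $X$. Let $i$ be least such that $E_1=\dots=E_i=0$ has no solution in the subcube. Any solution of the first $i-1$ equations, in their own variables, extends to a solution of the $i$-th. So the prefix must fix a variable of group $i$. It therefore fixes all earlier groups, and makes the earlier $E$'s zero. The values of $E_i$ on the subcube are consecutive integers, and none is zero. They have one sign, and so does $\Lambda$.

Theorem 3 now gives $A$, with $\tau(A)=\sigma(X^+,X^-)$. A vector with at most one 0 has $E_1>0$, so every row has at least two 1's. Deleting redundant rows makes $A$ reduced.

*Proof of b).* Let $w$ be nonnegative on $X^+$, and let $S=\{j:w(V_j)<0\}$. It is enough to show that $S$ contains no accepted strong set.

On the $V_j$ and the moves we have $u_e=0$ and $u'_e=\alpha+\beta$. After these substitutions, $w$ is an affine function of $\ell,r,x$. In this function, let $y_j(a)$ be the coefficient of $x_{ja}$ plus half the coefficient of $r_j$. Writing $y_j(D)$ for the sum over $D$, we have at every move

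$$w(V(j,k,D,D'))=w(V_j)-y_j(D)+y_k(D'). \tag{4}$$

Hence $y_k(D')>y_j(D)$ at every move with $j\in S$.

Suppose that $T\subseteq S$ is strong and accepted. Put $Y_j(g)=y_j(g_0)+y_j(g_1)$. Call a pair $(j,g)$ with $j\in T$ *live* if either

- $g$ is a gate that is true on $T$, or
- $g=(i,t)$, where $i\in T$ and $T$ contains a directed path of length at most $t$ from $j$ to $i$.

A true input is live with every $j\in T$, and so is the output. Choose a live pair $(j,g)$ with $Y_j(g)$ largest. Every vertex of $T$ has an out-neighbor in $T$.

Case 1. If $g$ is an OR gate, take a true predecessor $f$ and an arc $j\to k$ in $T$. Then $Y_k(f)>Y_j(g)$.

Case 2. If $g$ is an AND gate, take arcs $j\to k\to k'$ in $T$. Then

$$Y_{k'}(f)+Y_{k'}(h)>Y_k(g')+Y_k(g'')>2Y_j(g).$$

Case 3. If $g=(i,t)$ with $i\ne j$, let $k$ follow $j$ on a shortest path in $T$ to $i$. Then $Y_k((i,t-1))>Y_j(g)$.

Case 4. If $g=(j,t)$, take an arc $j\to k$ in $T$. Then $Y_k(g^*)>Y_j(g)$.

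Each case gives a live pair of larger value, which is a contradiction.

*Proof of a).* Let $S$ be rejected. We construct a function that is nonnegative on $X^+$ and cuts every $V_j$ with $j\in S$.

Evaluate the circuit on $S$. Give $g',g''$ the truth value of $g$, and call $(i,t)$ true when $i\in S$. Number the nodes by $\nu=1,\dots,s/2$ so that the states in $\Gamma_j(g)$ belong to nodes later than $g$, except in the line of the table that returns to $g^*$. For a state $a$ of $g$, set

$$y(a)=\begin{cases}\nu(g)&\text{if $g$ is true},\\ s\,3^{\nu(g)}&\text{if $g$ is false}.\end{cases}$$

We claim that for $j\in S$, every state $a$, and every two-element set $D'\subseteq\Gamma_j(a)$,

$$y(D')\ge2y(a)+1. \tag{5}$$

Let $g$ be the node of $a$.

- If $g$ is true, each state of $D'$ belongs to a later node or to the false node $g^*$. So it has a larger value than $a$.
- If $g$ is false and not auxiliary, each state of $D'$ belongs to a later false node. For $g=(i,t)$ this uses $i\ne j$, which holds because $i\notin S$.
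- If $g$ is false and auxiliary, then $D'=\Gamma_j(a)$. One of its states has value at least $3y(a)$, and the other has a positive value.

This proves (5). Averaging over $a\in D$ gives $y(D')\ge y(D)+1$ at every move with $j\in S$.

Let $B=\max y$. For $j\in S$, put $y_j=y$ and $z_j=-1$. For $j\notin S$, let $y_j$ be the constant $B$, and put $z_j=2B$. The function

$$w=\sum_j\bigl(z_j-y_j(\Sigma)\bigr)\ell_j+\sum_{j,a}y_j(a)x_{ja}$$

has $w(V_j)=z_j$ and satisfies (4). At a move with $j\in S$ it is nonnegative, since $y_k\ge y$. At a move with $j\notin S$ it equals $y_k(D')>0$.

Finally, add a large multiple of $\sum_eu_e$. This makes $w$ nonnegative on the rest of $X^+$, and changes nothing at the $V_j$ or the moves. ∎

## D. CIRCUITS WITH A POLYNOMIAL GAP

Throughout this section, $\varphi$ is a 3-CNF formula with at most $N$ variables and at most $N$ clauses, and $N$ is sufficiently large. We construct a circuit whose inputs split into two rejected sets if $\varphi$ is satisfiable, and which rejects only small sets otherwise.

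The circuit runs the usual local consistency algorithm [13]. The main point is that this algorithm cannot be deceived while the hash values of partial assignments are confined to short lists.

Hash functions that are one-to-one on small sets were used by Marx [14] to create gaps for monotone circuits. Short lists of local assignments appear in the work of Barto and Kozik [15]. We also use low-degree extensions [16] and repeated amplification on expanders in the manner of Dinur [17]. The PCP theorem is not needed.

**Definitions:**

1. A *register* is a variable with a finite alphabet. A *relation* is a constraint on at most three registers.
2. A *local family* is a nonempty set of partial assignments, called *views*, each defined on at most five registers, with three properties. Every view satisfies the relations within its domain. Every restriction of a view is a view. Every view on fewer than five registers extends to a view on any one further register.
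3. Fix a local family, and let $U$ be a set of one or two registers. The *list* of $U$ is the set of views with domain $U$.
4. $U$ *determines* a register $z$ if any two views on $U\cup\{z\}$ that agree on $U$ also agree on $z$. Each $a$ in the list of $U$ then forces a value $z(a)$.
5. Put $L=N^2$. A sequence of registers is *tame* if all its terms are determined by a single register whose list has at most $L$ elements.

Two rules follow by extending views.

(R1) If $U$ determines $w$, and $w$ determines $z$, then $U$ determines $z$.

(R2) If $U$ determines $z'$ and $z''$, and $z=g(z',z'')$ is a relation, then $U$ determines $z$, with $z(a)=g(z'(a),z''(a))$.

For (R1), extend a view on $U\cup\{z\}$ to $w$. For (R2), extend it to $z'$ and $z''$. At most five registers are involved.

Let $z_1,\dots,z_k$ be registers whose alphabets are identified with subsets of a field $\mathbb F_Q$. To *hash* this sequence is to add registers $h_{i,r}$, for $1\le i\le k$ and $r\in\mathbb F_Q$, with the relations

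$$h_{1,r}=z_1,\qquad h_{i,r}=h_{i-1,r}+z_ir^{i-1}.$$

**Theorem 5:** Suppose that $z_1,\dots,z_k$ has been hashed, that $U$ determines $z_1,\dots,z_i$, and that the list of $U$ has at most $L^2$ elements. Then $h_{i,r}$ determines $z_1,\dots,z_i$ for all but at most $kL^4$ values of $r$.

**Proof:** There are at most $L^2$ polynomials $\sum_{j\le i}z_j(a)r^{j-1}$, as $a$ ranges over the list of $U$. They have degree less than $k$. So for all but $kL^4$ values of $r$, distinct polynomials among them take distinct values.

Fix such an $r$. Take a view on $\{h_{i,r},z_j\}$ with $j\le i$, and extend it to $U$, where it takes some value $a$. By (R2), the value of $h_{i,r}$ is the value at $r$ of the polynomial belonging to $a$. This identifies the polynomial, and hence its coefficient $z_j(a)$. ∎

In the next two theorems, every register has an intended value for each truth assignment. If the assignment satisfies $\varphi$, the intended values satisfy every relation. Fractions of an indexed family are counted with multiplicity.

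**Theorem 6:** In polynomial time one can construct registers with alphabets of polynomial size, relations, and an indexed family $\mathcal R_0$ of registers, with the following property. If $\varphi$ is unsatisfiable, then in every local family at least a fraction $\gamma$ of $\mathcal R_0$ have lists longer than $L$. Here $\gamma$ is an explicit number with $1/\gamma=(\log N)^{O(1)}$.

**Proof:** *Construction.* Let $b$ be least with $b^b\ge N$. Let $F$ be a field of order $q$, a power of 2 with $2b^2\le q<4b^2$. Then $b=O(\log N/\log\log N)$ and $b^b\le3bN$, so $q^b\le N^3$. Choose a power $Q$ of 2 with

$$2qN^3L^4\le Q<4qN^3L^4,$$

and identify $F$ with any subset of $\mathbb F_Q$.

Fix $F_0\subseteq F$ of size $b$. Place the variables of $\varphi$ at distinct points of $F_0^b$, and put zeros at the remaining points. A truth assignment then extends uniquely to a polynomial $f:F^b\to F$ of degree less than $b$ in each coordinate.

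Introduce a register for each value $f(v)$. For each axis-parallel line, introduce a register whose alphabet is the set of univariate polynomials of degree less than $b$. Relate each line to each of its points by evaluation. For each clause, impose the relation that the registers of its variables have values in $\{0,1\}$ and satisfy it.

For $u\in F^j$, $0\le j\le b$, let $Z_u$ be the sequence of all registers $f(v)$ such that $v$ begins with $u$. Hash $Z_u$, and let $H_{u,t}$ be the hash of the whole sequence at $t\in\mathbb F_Q$. For $j<b$ and each $t$, also hash the sequence

$$W_{u,t}=(H_{ua,t})_{a\in F},$$

which has only $q$ terms.

The family $\mathcal R_0$ is indexed by the tuples $(j,v,t,r,i,\beta)$, where

$$0\le j<b,\quad v\in F^b,\quad t,r\in\mathbb F_Q,\quad 1\le i\le q,\quad \beta\in\{0,1\}.$$

Let $u$ consist of the first $j$ coordinates of $v$. The register with this index is the $i$-th term of $W_{u,t}$ if $\beta=0$, and the hash register $h_{i,r}$ of $W_{u,t}$ if $\beta=1$.

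Now assume that $\varphi$ is unsatisfiable, and fix a local family.

*Step 1.* Call $u\in F^j$, $j<b$, *critical* if $Z_u$ is not tame but at least $b$ of the sequences $Z_{ua}$ are tame. We show that many $u$ are critical.

The sequence $Z_\emptyset$ is not tame. Indeed, suppose that one register determined all its terms. Any value in its list would force a truth assignment. Extending to the variables of each clause in turn would show that this assignment satisfies $\varphi$. On the other hand, $Z_u$ is tame for $u\in F^b$, since $q\le L$.

Let $\pi_j$ be the fraction of $u\in F^j$ with $Z_u$ not tame, and let $\kappa_j$ be the fraction that are critical. Then

$$\pi_{j+1}\ge(\pi_j-\kappa_j)(1-b/q)\ge\pi_j-\kappa_j-b/q.$$

Since $\pi_0=1$ and $\pi_b=0$, we obtain

$$\sum_{j<b}\kappa_j\ge1-b^2/q\ge\tfrac12. \tag{6}$$

*Step 2.* If $u$ is critical, then $W_{u,t}$ is not tame for at least half of all $t$.

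By Theorem 5, for all but $qN^3L^4\le Q/2$ values of $t$, the register $H_{ua,t}$ determines $Z_{ua}$ whenever $Z_{ua}$ is tame. Fix such a $t$, and suppose that a register $w$ determines $W_{u,t}$. By (R1), it determines at least $b$ points on every line of the form $\{(u,a,v'):a\in F\}$.

Take two views on $w$ and the register of this line that agree on $w$. Extending them to each of those $b$ points in turn shows that their polynomials agree at $b$ points. The polynomials are therefore equal. So $w$ determines the line, and hence all its points. Thus $w$ determines $Z_u$, and its list must be longer than $L$.

*Step 3.* If $W_{u,t}=(z_1,\dots,z_q)$ is not tame, then either some $z_i$ has a list longer than $L$, or for some $i$ the list of $h_{i,r}$ is longer than $L$ for at least half of all $r$.

Suppose that the first alternative fails. Let $i$ be least such that $z_1,\dots,z_i$ is not tame. Then $i\ge2$. Take a register $w$, with a list of size at most $L$, that determines $z_1,\dots,z_{i-1}$. Theorem 5 applies to $U=\{w,z_i\}$. For all but $qL^4\le Q/2$ values of $r$, the register $h_{i,r}$ determines $z_1,\dots,z_i$. Its list is then longer than $L$.

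By (6) and Steps 2 and 3, the fraction of $\mathcal R_0$ with lists longer than $L$ is at least

$$\frac1{2b}\cdot\frac12\cdot\frac1{4q}=\frac1{16bq}.$$

We take this number as $\gamma$. ∎

To increase this fraction we use two published constructions. In both, $0<\varepsilon\le1/2$.

(E1) On any given number of vertices there is a regular multigraph of degree $\varepsilon^{-O(1)}$ with the following property. For every vertex set of density at most $\eta$, at most a fraction $\eta^2+\varepsilon$ of the directed edges have both ends in the set. The graph can be built in time polynomial in the number of vertices and $1/\varepsilon$. One takes a power of an explicit constant-degree expander and applies the mixing lemma; see [17, Section 2] and [18].

(E2) For $L\le2^\ell$ there are explicit maps $G_1,\dots,G_d$ from $\{0,1\}^\ell$ to a set of size at most $d^2L^2$, with $d=(\ell/\varepsilon)^{O(1)}$, such that

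$$\sum_{i=1}^d|G_i(Y)|\ge(1-\varepsilon)d\,|Y|\qquad\text{whenever } |Y|\le L.$$

They can be evaluated in time polynomial in $\ell$ and $1/\varepsilon$. These are the unbalanced expanders of Guruswami, Umans and Vadhan [19], with their parameter $\alpha$ equal to 1.

**Theorem 7:** In polynomial time the construction of Theorem 6 can be enlarged, keeping alphabets of polynomial size, so that it contains an indexed family $\mathcal R$ with the following property. If $\varphi$ is unsatisfiable, then in every local family all but a fraction $1/N$ of $\mathcal R$ have lists of size at least $N$.

**Proof:** Define

$$\eta_0=1-\gamma,\qquad \eta_{k+1}=(1+\gamma/2)\eta_k^2,\qquad \varepsilon_k=\gamma\eta_k^2/6 .$$

Let $K$ be least with $\eta_K\le1/N$. The numbers $\theta_k=(1+\gamma/2)\eta_k$ satisfy $\theta_0\le1-\gamma/2$ and $\theta_{k+1}=\theta_k^2$. Since $\theta_{K-1}>1/N$, we have

$$2^K=O(\gamma^{-1}\log N),\qquad \sum_{k<K}\log(1/\theta_k)\le2\log N.$$

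Hence $K=O(\log\log N)$ and

$$\sum_{k<K}\log(1/\varepsilon_k)=O(\log N). \tag{7}$$

Put $\ell=2\lceil\log^2N\rceil$. Given $\mathcal R_k$, place the graph (E1), with $\varepsilon=\varepsilon_k$, on its index set. For each directed edge $(z,z')$ and each map $G_i$ of (E2), with the same $\varepsilon$, add a register related to $z,z'$ by being equal to $G_i(z,z')$. These registers form $\mathcal R_{k+1}$.

Since $\varepsilon_k\ge\gamma/(6N^2)$, all alphabets are bounded by one fixed polynomial in $N$. In particular, a pair of values fits into $\ell$ bits. By (7),

$$|\mathcal R_K|\le|\mathcal R_0|\prod_{k<K}(\ell/\varepsilon_k)^{O(1)}=N^{O(1)}.$$

Suppose that $\varphi$ is unsatisfiable, and fix a local family. We show by induction that all but a fraction $\eta_k$ of $\mathcal R_k$ have lists of size at least $L/2^k$. For $k=0$, restrict the local family to the original registers and apply Theorem 6.

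Assume the statement for $k$. For all but a fraction $\eta_k^2+\varepsilon_k$ of the edges, one end has a list of size at least $L/2^k$. The list of $\{z,z'\}$ then contains a set $Y$ of size $\lceil L/2^k\rceil$, and the list of $G_i(z,z')$ contains $G_i(Y)$.

By (E2), we have $|G_i(Y)|\ge|Y|/2$ for all but a fraction $2\varepsilon_k$ of the indices $i$. The exceptional fraction of $\mathcal R_{k+1}$ is thus at most $\eta_k^2+3\varepsilon_k=\eta_{k+1}$.

Since $L/2^K\ge N$, we may take $\mathcal R=\mathcal R_K$. ∎

**Theorem 8:** From $\varphi$ one can construct in polynomial time a monotone circuit $C$, with input set $I$, such that the following hold.

a) If $\varphi$ is satisfiable, then $I$ is the union of two rejected sets.

b) If $\varphi$ is unsatisfiable, then every rejected set has at most $|I|/N$ elements.

**Proof:** Write the values of the registers in $\mathcal R$ as vectors in $\mathbb F_2^\lambda$, with $\lambda=O(\log N)$. Let

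$$I=\mathcal R\times\mathbb F_2^\lambda\times\mathbb F_2 .$$

The input $(z,\xi,\beta)$ stands for the statement $\xi\cdot z=\beta$. A local family *obeys* $S\subseteq I$ if no view violates a statement in $S$.

The condition that no local family obeys $S$ is computed by a monotone circuit $C_0$ of polynomial size, with constants allowed for the moment. Start with all partial assignments on at most five registers. Delete those that violate a relation or a statement in $S$. In each later round, delete an assignment if either

- one of its restrictions has been deleted, or
- it has fewer than five registers and, for some further register, all its extensions to that register have been deleted.

Deletion by a given round is a monotone function of $S$ and of the deletions by the preceding round. The process is stable after polynomially many rounds. No view of a local family obeying $S$ is ever deleted. Conversely, if the empty assignment survives, the survivors form such a family. Let $C_0$ report whether the empty assignment is deleted.

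Let $\bar S$ be obtained from $S$ by reversing every $\beta$, and put

$$C(S)=C_0(S)\wedge C_0(\bar S).$$

a) Take the intended values of a satisfying assignment, and let $S$ be the set of statements that they satisfy. The restrictions of these values form a local family obeying $S$. So $C$ rejects both $S$ and $\bar S$, whose union is $I$.

b) If $S$ is rejected, some local family obeys $S$ or $\bar S$. These two sets have the same size. At most $2^\lambda$ statements hold throughout the list of any one register. If the list has at least $N$ elements, its affine hull has dimension at least $\log_2N$, and at most $2^\lambda/N$ statements hold. By Theorem 7,

$$|S|\le\frac{|\mathcal R|}{N}\,2^\lambda+|\mathcal R|\,\frac{2^\lambda}{N}=\frac{|I|}{N}.$$

Finally, eliminate constants and repeated predecessors. If the circuit collapses to the constant 0 or 1, replace it by the AND or the OR of all inputs, respectively. This preserves a) and b). ∎

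## E. THE MAIN THEOREM

**Proof of Theorem 1:** Given $\varphi$, construct $C$ and $I$ by Theorem 8. Let $p$ be the least power of 3 with odd exponent such that $p\ge\max(|I|,N^2)$. Let $J$ be the Paley tournament on the field of order $p$, in which $j\to k$ when $k-j$ is a nonzero square.

Its skew adjacency matrix $B$ satisfies $BB^{\mathsf T}=p\,\mathrm{Id}-\mathbf 1\mathbf 1^{\mathsf T}$, and so has norm $\sqrt p$. If all arcs between disjoint sets $Y,Y'$ point from $Y$ to $Y'$, then $|Y||Y'|\le\sqrt{p|Y||Y'|}$. That is,

$$|Y||Y'|\le p. \tag{8}$$

Choose a map $\rho$ from $J$ onto $I$ whose fibers have at most $2p/|I|$ elements. Replace each input of $C$ by the OR of its fiber. The new circuit accepts $S\subseteq J$ exactly when $C$ accepts $\rho(S)$. Apply Theorem 4 to it, obtaining $A$ and its minimal solutions.

If $\varphi$ is satisfiable, then $J$ is the union of two rejected sets, and $\tau(A)\le2$.

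Suppose that $\varphi$ is unsatisfiable. Every rejected subset of $J$ then has at most

$$z=2p/N>\sqrt p$$

elements. Let $S$ be one of the sets in Theorem 4b. Each strongly connected component of $S$ is a single vertex or is rejected, so it has at most $z$ elements. Order the components so that all arcs between them point forward.

If $|S|\ge3z$, some initial run of components has a union $Y$ with $z\le|Y|<2z$. Then $Y$ and $S\setminus Y$ contradict (8). Hence $|S|<3z$, and

$$\tau(A)>\frac{p}{3z}=\frac N6 .$$

The construction takes polynomial time, so $m+n\le N^{d}$ for an absolute constant $d$. With $c=1/(2d)$ and $N$ large, $\tau(A)>(m+n)^c$. ∎

**Proof of Corollary 1:** Run the proposed procedure, within its time bound, on the matrix just constructed. Accept if it returns at most $(m+n)^c$ inequalities that separate $X^+$ from $X^-$. This can be checked in polynomial time, since both sets are listed.

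A satisfiable formula is accepted. An unsatisfiable one is not, because $\sigma(X^+,X^-)=\tau(A)>(m+n)^c$. ∎

The constant $c$ obtained here is small, and we have not tried to optimize it. We do not know whether Theorem 1 holds with $m^{1-\varepsilon}$ in place of $(m+n)^c$, or with a bounded number of 1's in each row. For the question whether two inequalities suffice, Theorem 2 and [6] leave only one bound on the row size undecided, namely three.
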